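\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\Normal}{\mathcal N}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\ve}{\mathbf e}\newcommand{\vg}{\mathbf g}\newcommand{\vp}{\mathbf p}
\newcommand{\vq}{\mathbf q}\newcommand{\vr}{\mathbf r}\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}\newcommand{\vxi}{\bm\xi}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}\newcommand{\mE}{\mathbf E}
\newcommand{\mG}{\mathbf G}\newcommand{\mH}{\mathbf H}\newcommand{\mI}{\mathbf I}
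\newcommand{\mK}{\mathbf K}\newcommand{\mL}{\mathbf L}\newcommand{\mM}{\mathbf M}
\newcommand{\mQ}{\mathbf Q}\newcommand{\mT}{\mathbf T}\newcommand{\mU}{\mathbf U}
\newcommand{\mX}{\mathbf X}\newcommand{\mY}{\mathbf Y}
\newcommand{\mSigma}{\bm\Sigma}\newcommand{\mPi}{\bm\Pi}

\title{\bf Linear Estimators Are Near-Optimal for\\ Worst-Case Robust Gaussian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction methods for inverse problems can lose much of their accuracy when the measurement is perturbed adversarially. It is natural to ask how much of this loss is unavoidable. Krainovic, Soltanolkotabi, and Heckel found the most robust symmetric linear denoiser for a Gaussian signal in a subspace whose dimension tends to infinity, and conjectured the answer for general forward operators. In this paper, we treat every linear inverse problem with Gaussian signal and noise, in every dimension, and compare against all estimators, linear or not. We give an explicit linear estimator whose $\ell_2$-robust risk exceeds the optimum by at most the largest eigenvalue of the signal covariance. For a unit-energy signal in a $d$-dimensional subspace this excess is at most $1/d$, which proves the conjecture. In the subspace model, the estimator can be learned by jittering with suitably colored noise, while isotropic jittering can be worse by an unbounded factor. We also determine the asymptotic robustness-accuracy trade-off for denoising, where nonlinear estimators do outperform linear ones.
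\end{abstract}

\section{Introduction}

Learned reconstruction methods are widely used in imaging, and small adversarial changes to the measurement can visibly degrade their output~\cite{Ant20,GMM20}. To judge a defense, one needs to know the smallest error that any method can achieve under such perturbations. Since the methods used in practice are nonlinear, this benchmark should not be limited to linear estimators.

We study the problem of estimating a signal $\vx\in\reals^n$ from a noisy measurement $\vy=\mA\vx+\vz\in\reals^m$. The robust risk of an estimator $f\colon\reals^m\to\reals^n$ and the optimal robust risk are
\begin{equation}\label{eq:risk}
R_\eps(f)=\E\Big[\sup_{\norm{\ve}\le\eps}\norm{f(\vy+\ve)-\vx}^2\Big],
\qquad
R_\eps^\ast=\inf_f R_\eps(f),
\end{equation}
where the infimum is over all measurable estimators.

Krainovic, Soltanolkotabi, and Heckel~\cite{KSH23} analyzed this risk for white noise and an isotropic Gaussian signal in a $d$-dimensional subspace. Their main theorem identifies the optimal estimator under three further restrictions: $\mA=\mI$, the estimator is linear and symmetric, and $d\to\infty$. They deduce that this estimator is learned by jittering, that is, by training on measurements with added isotropic Gaussian noise. For general $\mA$, they conjecture a formula for the best linear estimator as $d\to\infty$.

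\paragraph{Results on optimal robust estimators.}
We remove all three restrictions and allow arbitrary signal and noise covariances $\mSigma_x$ and $\mSigma_z$. A convex problem in one variable yields a number $V_\eps$ and a matrix $\mH_\eps$ such that
\[
V_\eps-\norm{\mSigma_x}\;\le\;R_\eps^\ast\;\le\;R_\eps(\mH_\eps)\;\le\;V_\eps .
\]
Thus no estimator improves on $\mH_\eps$ by more than the variance of the signal in a single direction. The remainder does not depend on the forward operator, the noise, or $\eps$, and it is sharp up to a factor of at most $8$. In the subspace model, $\mH_\eps$ is the conjectured estimator.

The main difficulty is that the adversary must respect its budget for every realization of the data. We handle this with a coupling of two Gaussian vectors that turns a mean-square constraint into an almost sure one, at the cost of one dimension.

\paragraph{Results on jittering and accuracy.}
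In the subspace model, $\mH_\eps$ minimizes a jittering risk with an explicit noise covariance, for every forward operator. Optimally tuned isotropic jittering achieves a risk of order at most $(R_\eps^\ast)^{2/3}$, and the exponent cannot be improved. Finally, we determine all pairs of standard and robust risks that are asymptotically achievable in denoising.

\section{Related work}

\paragraph{Worst-case robustness for linear inverse problems.}
The closest work is~\cite{KSH23}, described above. Zhang et al.~\cite{Zha21} consider the risk~\eqref{eq:risk} for general Gaussian models. They bound the difference between the robust and standard risks of a given linear estimator, compute robust linear estimators by stochastic optimization, and observe that small neural networks perform about equally well. We are not aware of an earlier proof of the conjecture of~\cite{KSH23}, or of a matching lower bound for nonlinear estimators in this setting.

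\paragraph{Optimal recovery.}
If both signal and noise range over ellipsoids, a regularized least-squares estimator is optimal~\cite{MM79}. Our upper bound adapts the multiplier argument of that theory. Gaussian signals with bounded deterministic noise form the average-worst case setting of Plaskota~\cite{Pla96}, who shows that linear methods are optimal up to a constant factor for estimating a linear functional. For signals in more general convex sets, linear methods are minimax up to logarithmic factors~\cite{JN17}.

\paragraph{Perturbations bounded on average.}
For Wasserstein-2 neighborhoods of Gaussian models, affine estimators and Gaussian least favorable distributions form saddle points~\cite{Sha18,Ngu19}. Van Maarschalkerwaart et al.~\cite{Maa26} derive duality results and upper bounds when only the measurement is transported. Kramkov and S\^irbu~\cite{KS24} solve a martingale transport problem for an indefinite quadratic form by splitting a Gaussian vector into independent positive and negative parts. The same splitting, for the form $\norm{\vx}^2-\lambda\norm{\vy}^2$, underlies our formula for $V_\eps$. An adversary that is constrained only on average is stronger than the one in~\eqref{eq:risk}, so these results do not by themselves bound $R_\eps^\ast$ from below.

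\paragraph{Couplings.}
Lower bounds obtained by moving two coupled samples to a common point are known in adversarial classification~\cite{BCM19,PJ20}. Our construction combines coupling by reflection~\cite{LR86} with the device of stepping orthogonally to the current position, which is familiar from balancing games~\cite{Spe77} and martingale exit problems~\cite{LR21}. Sums of dependent Gaussian vectors are also central to recent work on Talagrand's convexity problem~\cite{HST26}.

\section{Theory for robust reconstruction of a Gaussian signal}

In this section, we state the main theorem, make it explicit for the subspace model, and discuss its consequences for jittering and accuracy. The proofs are in the appendix.

\subsection{Problem setup}

Let $\vx\sim\Normal(0,\mSigma_x)$ and $\vz\sim\Normal(0,\mSigma_z)$ be independent, let $\mA\in\reals^{m\times n}$, and let $\eps>0$. The covariances may be singular, and $\nu\ge0$ denotes the smallest eigenvalue of $\mSigma_z$. With $\vg\sim\Normal(0,\mI_{n+m})$ we can write
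\[
\vx=\mX\vg,\quad \vy=\mY\vg,
\qquad
\mX=\begin{bmatrix}\mSigma_x^{1/2}&0\end{bmatrix},\quad
\mY=\begin{bmatrix}\mA\mSigma_x^{1/2}&\mSigma_z^{1/2}\end{bmatrix}.
\]
The \emph{subspace model} of~\cite{KSH23} is the case $\mSigma_x=(\sigma_c^2/d)\mU\mU^T$ and $\mSigma_z=(\sigma_z^2/m)\mI$, where $\mU\in\reals^{n\times d}$ has orthonormal columns.

Estimators are Borel maps, so the supremum in~\eqref{eq:risk} is universally measurable. We identify a matrix $\mH$ with the estimator $\vy\mapsto\mH\vy$, and $R_0$ is the standard risk. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. A symmetric matrix is split into its positive and negative parts as $\mM=\mM_+-\mM_-$.

\subsection{General linear inverse problems}

Define
\begin{equation}\label{eq:V}
V_\eps=\min_{\lambda\ge0}\;\lambda\eps^2+\tr\big[(\mX^T\mX-\lambda\mY^T\mY)_+\big].
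\end{equation}
The objective is convex, continuous, and coercive. From now on $\lambda$ denotes any minimizer, and we set
\begin{equation}\label{eq:H}
\mT=(\mX^T\mX-\lambda\mY^T\mY)_+,
\qquad
\mH_\eps=\lambda\,\mX(\mT+\lambda\mY^T\mY)^\dagger\mY^T .
\end{equation}

\begin{theorem}\label{thm:main}
For all $\mA$, $\mSigma_x$, $\mSigma_z$, and $\eps>0$, the optimal robust risk over all measurable estimators satisfies
\begin{equation}\label{eq:main}
\max\Big\{V_\eps-\norm{\mSigma_x},\;\frac{V_\eps}{7}\Big\}\;\le\;R_\eps^\ast\;\le\;R_\eps(\mH_\eps)\;\le\;V_\eps .
\end{equation}
Moreover, every linear estimator $\mH\in\reals^{n\times m}$ satisfies
\begin{equation}\label{eq:stab}
R_\eps(\mH)\;\ge\;V_\eps-\norm{\mSigma_x}+\nu\,\norm{\mH-\mH_\eps}_F^2 .
\end{equation}
\end{theorem}

The additive bound is accurate when the error is spread over many directions. The multiplicative bound covers the remaining cases. If $\nu>0$, inequality~\eqref{eq:stab} also locates the best linear estimator, since any $\mH$ that is at least as robust as $\mH_\eps$ obeys $\norm{\mH-\mH_\eps}_F^2\le\norm{\mSigma_x}/\nu$.

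The remainder $\norm{\mSigma_x}$ cannot be replaced by $c\norm{\mSigma_x}$ for any $c<1/8$. To see this, take the subspace model with $n=m=d$, $\mA=\mI$, $\sigma_z=0$, and $\sigma_c=\eps=1$. Then $\norm{\mSigma_x}=1/d$ and $V_\eps=\min_{\lambda\ge0}\lambda+(1-\lambda)_+=1$, whereas
\[
R_\eps(\mI/2)=\tfrac14\,\E(1+\norm{\vx})^2=\tfrac12(1+\E\norm{\vx})=1-\tfrac1{8d}+O(d^{-2}).
\]

For the lower bound, we construct two dependent samples from the model whose measurements are always within distance $2\eps$ of each other. The adversary moves both measurements to their midpoint. The estimator then returns the same answer for two different signals, and half the distance between these signals has mean square at least $V_\eps-\norm{\mSigma_x}$. This attack does not depend on the estimator.

\subsection{Signals lying in a subspace}

The estimator has a closed form whenever the problem decouples. We call the model \emph{diagonal} if $\mSigma_z=\nu\mI$ and $\mSigma_x=\sum_{i=1}^d s_i\vu_i\vu_i^T$, where $s_i>0$, the $\vu_i$ are orthonormal, and the vectors $\mA\vu_i$ are mutually orthogonal. Let $a_i=\norm{\mA\vu_i}$, and let $\vq_i=\mA\vu_i/a_i$ if $a_i>0$.

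The subspace model is diagonal for every $\mA$, with $s_i=\sigma_c^2/d$, $\nu=\sigma_z^2/m$, and $a_i$ the singular values of $\mA\mU$, padded with zeros if $m<d$. Circular deconvolution of a stationary signal in white noise is another example.

\begin{corollary}\label{cor:diag}
In a diagonal model, define the following functions of $\lambda$:
\[
b_i=\frac{s_i+\lambda(s_ia_i^2+\nu)}{2},\qquad
\Delta_i=\sqrt{b_i^2-\lambda s_i^2a_i^2},\qquad
\mu_i=s_i-b_i+\Delta_i .
\]
The objective in~\eqref{eq:V} equals $\lambda\eps^2+\sum_{i=1}^d\mu_i$, and at a minimizer
\[
\mH_\eps=\sum_{i\colon a_i>0}h_i\,\vu_i\vq_i^T,
\qquad
h_i=\frac{b_i-\Delta_i}{s_ia_i}=\frac{\lambda s_ia_i}{b_i+\Delta_i}.
\]
In the subspace model, $R_\eps(\mH_\eps)\le R_\eps^\ast+\sigma_c^2/d$. If also $\sigma_z>0$, every minimizer $\widehat{\mH}$ of $R_\eps$ over linear estimators satisfies $\norm{\widehat{\mH}-\mH_\eps}_F^2\le m\sigma_c^2/(d\sigma_z^2)$.
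\end{corollary}

In the subspace model, this objective and these coefficients are those of Conjecture~1 in~\cite{KSH23}, where $a_i$ and $h_i$ are called $\lambda_i$ and $\sigma_i$. The conjecture therefore holds, uniformly in $\mA$, $\sigma_z$, and $\eps$, and against nonlinear competitors as well. If the effective noise level $\sigma_z^2d/m$ is fixed, the distance $\norm{\widehat{\mH}-\mH_\eps}_F$ stays bounded as the dimension grows. The case $\mA=\mI$, $d\to\infty$ contains Theorem~1 of~\cite{KSH23}.

\subsubsection{Robust estimators via jittering}

Jittering with covariance $\mSigma_w$ minimizes
\[
J_{\mSigma_w}(f)=\E\norm{f(\vy+\vw)-\vx}^2,
\]
where $\vw\sim\Normal(0,\mSigma_w)$ is independent of the data. With the right covariance, this produces $\mH_\eps$.

\begin{corollary}\label{cor:jitter}
In a diagonal model with $\lambda>0$, the estimator $\mH_\eps$ minimizes $J_{\mSigma_w}$ over all measurable estimators for
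\[
\mSigma_w=\frac1\lambda\sum_{i\colon a_i>0}\mu_i\,\vq_i\vq_i^T .
\]
\end{corollary}

If $\lambda=0$, then $\mH_\eps=0$, which is the limit of infinitely strong jittering. In the subspace model, $\mu_i$ is nonincreasing in $a_i$, so poorly measured directions receive the most noise.

Isotropic noise cannot adapt in this way. The simulations in~\cite{KSH23} show a small resulting loss. The next theorem determines how large the loss can be. Let $\mH_J(\sigma_w)$ be the linear estimator that minimizes $J_{\sigma_w^2\mI}$, and let $R_\eps^{\rm iso}=\inf_{\sigma_w>0}R_\eps(\mH_J(\sigma_w))$.

\begin{theorem}\label{thm:iso}
Every subspace model with $\sigma_c=1$ satisfies
\[
R_\eps^{\rm iso}\le 32\,(R_\eps^\ast)^{2/3}.
\]
Conversely, for every $\eps\le1/2$ and $d\ge\eps^{-2}$, there is such a model with $R_\eps^\ast\le2\eps^2$ and
\[
R_\eps^{\rm iso}\ge\tfrac16\,\eps^{4/3}\ge\tfrac1{10}\,(R_\eps^\ast)^{2/3}.
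\]
\end{theorem}

Hence isotropic jittering achieves a small robust risk whenever any method does, but the ratio $R_\eps^{\rm iso}/R_\eps^\ast$ is unbounded.

\subsubsection{The trade-off between robustness and accuracy}

A linear estimator minimizes the standard risk, and by Theorem~\ref{thm:main} another one nearly minimizes the robust risk. One might expect linear estimators to be optimal for both risks jointly, but this fails already for denoising.

Consider the subspace model with $\mA=\mI$ and $\sigma_c=1$. Fix $\eps\in(0,1)$ and $\sigma^2=\sigma_z^2d/n>0$, and let $d\to\infty$. By Corollary~\ref{cor:diag}, $V_\eps$ does not depend on $d$. Set
\[
\ell=\sqrt{1+\sigma^2},\quad
\phi=\arccos\frac1\ell,\quad
\theta=2\arcsin\frac{\eps}{2\ell},\quad
D(\beta,\psi)=1-2\beta\cos\psi+\beta^2 .
\]

\begin{theorem}\label{thm:tradeoff}
There are estimators $f_d$ with $\limsup_d R_0(f_d)\le\rho_0$ and $\limsup_d R_\eps(f_d)\le\rho_1$ if and only if, for some $\beta\in[0,1]$,
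\[
\rho_0\ge D(\beta,\phi)
\qquad\text{and}\qquad
\rho_1\ge\max\{V_\eps,\;D(\beta,\phi+\theta)\}.
\]
\end{theorem}

The estimators attaining this region test whether $\mU^T\vy$ has the norm typical of an unperturbed measurement, and choose between two shrinkage factors accordingly.

As an example, let $\sigma^2=1$ and $\eps^2=1/2$. Then $V_\eps=(2+\sqrt3)/4$, $R_0(\mH_\eps)=2/3$, and the smallest standard risk is $1/2$. The covariance of $\vy$ is at most $2\nu\mI$, so by~\eqref{eq:stab}, linear estimators whose robust risk tends to $V_\eps$ have standard risk tending to $2/3$. By Theorem~\ref{thm:tradeoff}, the best standard risk at the same robust risk is approximately $0.611$, attained at $\beta\approx0.373$. Nonlinear estimators thus reduce the price of robustness but do not remove it.

\section{Conclusion}

For linear inverse problems with Gaussian signal and noise, we determined the optimal robust risk over all estimators up to one eigenvalue of the signal covariance, and gave a linear estimator that attains it to this accuracy. In diagonal models, colored jittering learns this estimator. Our upper bound uses only second moments, whereas the lower bound relies on Gaussianity. Finding the exact minimizer in finite dimension, and obtaining comparable lower bounds for sparse or multimodal signals, remain open.

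\appendix

\section{Proof of Theorem~\ref{thm:main}}

We first bound the risk of an arbitrary estimator from below, then bound the risk of $\mH_\eps$ from above, and then combine the two arguments to obtain~\eqref{eq:stab}. The two lemmas we use are proved at the end of the section.

\subsection{Lower bounding the risk of an arbitrary estimator}

The first lemma selects the part of the data that the adversary hides.

\begin{lemma}\label{lem:dual}
There is a symmetric matrix $\mQ$ with $0\preceq\mQ\preceq\mI$ such that
\[
\tr(\mX\mQ\mX^T)=V_\eps,\qquad
\tr(\mY\mQ\mY^T)\le\eps^2,\qquad
\mT(\mI-\mQ)=0,\qquad
\mY(\mI-\mQ)\mY^T\succeq\nu\mI .
\]
\end{lemma}

Set $\mK=\mX\mQ^{1/2}$ and $\mL=\mY\mQ^{1/2}$. Then
\[
\norm{\mK}_F^2=V_\eps,\qquad \norm{\mK}^2\le\norm{\mX}^2=\norm{\mSigma_x},\qquad \norm{\mL}_F\le\eps .
\]
Call a pair of random vectors $(\vr,\vv)$ in $\reals^{n+m}$ \emph{admissible} if $\vr+\vv$ and $\vr-\vv$ are both standard Gaussian and $\norm{\mL\vv}\le\eps$ almost surely. Given such a pair, take a standard Gaussian vector $\vg_0$ independent of it and define
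\[
\bar\vg=(\mI-\mQ)^{1/2}\vg_0+\mQ^{1/2}\vr,
\qquad
\vg_\pm=\bar\vg\pm\mQ^{1/2}\vv .
\]
Both $\vg_+$ and $\vg_-$ are standard Gaussian, so each pair $(\mX\vg_\pm,\mY\vg_\pm)$ has the law of $(\vx,\vy)$. Since $\norm{\mY\bar\vg-\mY\vg_\pm}=\norm{\mL\vv}\le\eps$, the point $\mY\bar\vg$ is an allowed perturbation of both measurements. Averaging over the two signs and using the parallelogram identity gives, for every estimator $f$,
\begin{equation}\label{eq:twopoint}
R_\eps(f)\ge\frac12\sum_{\pm}\E\norm{f(\mY\bar\vg)-\mX\vg_\pm}^2
=\E\norm{\mK\vv}^2+\E\norm{f(\mY\bar\vg)-\mX\bar\vg}^2 .
\end{equation}

The choice $\vr=0$, $\vv\sim\Normal(0,\mI)$ would make the first term equal to $V_\eps$, but it meets the budget only in mean square. The next lemma repairs this at a cost that does not grow with the dimension.

\begin{lemma}\label{lem:coupling}
For every matrix $\mL\in\reals^{m\times k}$ there are random vectors $\vr,\vv\in\reals^k$ such that $\vr+\vv$ and $\vr-\vv$ are standard Gaussian,
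\[
\norm{\mL\vv}\le\norm{\mL}_F\quad\text{almost surely},
\qquad\text{and}\qquad
\E\norm{\vr}^2\le1 .
\]
\end{lemma}

The pair from Lemma~\ref{lem:coupling} is admissible. Averaging the covariances of $\vr\pm\vv$ gives $\E\vr\vr^T+\E\vv\vv^T=\mI$, and hence
\begin{equation}\label{eq:additive}
\E\norm{\mK\vv}^2=\norm{\mK}_F^2-\E\norm{\mK\vr}^2\ge V_\eps-\norm{\mK}^2 .
\end{equation}
With~\eqref{eq:twopoint}, this proves $R_\eps^\ast\ge V_\eps-\norm{\mK}^2\ge V_\eps-\norm{\mSigma_x}$.

For the multiplicative bound we use a second pair. Let $\vu$ be a unit vector with $\norm{\mK\vu}=\norm{\mK}$, let $\vxi$ be standard Gaussian, and put
\[
t=\vu^T\vxi,\qquad \vv=t\,\mathbf 1_{\{|t|\le1\}}\,\vu,\qquad \vr=\vxi-\vv .
\]
Then $\vr+\vv=\vxi$. The vector $\vr-\vv$ arises from $\vxi$ by changing the sign of the coordinate $t$ when $|t|\le1$, so it is standard Gaussian too. Also $\norm{\mL\vv}\le\norm{\mL}\le\eps$, so the pair is admissible. Since $\E[t^2\mathbf 1_{\{|t|\le1\}}]=0.198\ldots>1/6$, inequality~\eqref{eq:twopoint} yields $6R_\eps^\ast\ge\norm{\mK}^2$. Adding $R_\eps^\ast\ge V_\eps-\norm{\mK}^2$ gives $7R_\eps^\ast\ge V_\eps$.

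\subsection{Upper bound for the risk of the linear estimator}

We show that for all vectors $\vg$ and $\ve$,
\begin{equation}\label{eq:pointwise}
\norm{\mH_\eps(\mY\vg+\ve)-\mX\vg}^2\le\vg^T\mT\vg+\lambda\norm{\ve}^2 .
\end{equation}
Taking the supremum over $\norm{\ve}\le\eps$ and then the expectation gives $R_\eps(\mH_\eps)\le\tr\mT+\lambda\eps^2=V_\eps$, which completes the proof of~\eqref{eq:main}.

Define
\[
\mB=\begin{bmatrix}\mT^{1/2}\\ \sqrt\lambda\,\mY\end{bmatrix},\qquad
\mG=\mB^T\mB=\mT+\lambda\mY^T\mY,\qquad
\vxi=\begin{bmatrix}-\mT^{1/2}\vg\\ \sqrt\lambda\,\ve\end{bmatrix}.
\]
From $\mT\succeq\mX^T\mX-\lambda\mY^T\mY$ we get $\mX^T\mX\preceq\mG$. In particular $\ker\mG\subseteq\ker\mX$, so $\mX=\mX\mG^\dagger\mG$. Therefore
\[
\mH_\eps(\mY\vg+\ve)-\mX\vg
=\mX\mG^\dagger(\lambda\mY^T\ve-\mT\vg)
=\mX\mG^\dagger\mB^T\vxi .
\]
Using $\mX^T\mX\preceq\mB^T\mB$ again, the norm of this vector is at most $\norm{\mB\mG^\dagger\mB^T\vxi}$. The matrix $\mB\mG^\dagger\mB^T$ is an orthogonal projection, so the norm is at most $\norm{\vxi}$. This is~\eqref{eq:pointwise}.

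\subsection{Distance of other linear estimators}

Apply~\eqref{eq:twopoint} to $f=\mH$ with the pair from Lemma~\ref{lem:coupling}. By~\eqref{eq:additive}, the first term is at least $V_\eps-\norm{\mSigma_x}$. Since $\vg_0$ is centered and independent of $\vr$, the second term is at least $\norm{(\mH\mY-\mX)(\mI-\mQ)^{1/2}}_F^2$.

Inequality~\eqref{eq:pointwise} with $\ve=0$ shows that $\mH_\eps\mY=\mX$ on $\ker\mT$. By Lemma~\ref{lem:dual}, $\ker\mT$ contains the range of $(\mI-\mQ)^{1/2}$. Hence
\[
\norm{(\mH\mY-\mX)(\mI-\mQ)^{1/2}}_F^2
=\norm{(\mH-\mH_\eps)\mY(\mI-\mQ)^{1/2}}_F^2
\ge\nu\norm{\mH-\mH_\eps}_F^2,
\]
where the last step uses $\mY(\mI-\mQ)\mY^T\succeq\nu\mI$. This proves~\eqref{eq:stab}.

\subsection{Proof of Lemma~\ref{lem:dual}}

Every symmetric matrix $\mM$ satisfies $\tr\mM_+=\max_{0\preceq\mQ\preceq\mI}\tr(\mM\mQ)$. The minimax theorem~\cite{Sio58} allows exchanging infimum and supremum for a continuous function that is affine in each of two variables, when these range over convex sets and one of the sets is compact. Thus
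\begin{align*}
V_\eps
&=\max_{0\preceq\mQ\preceq\mI}\;\inf_{t\ge0}\;\tr(\mX\mQ\mX^T)+t\big(\eps^2-\tr(\mY\mQ\mY^T)\big)\\
&=\max\big\{\tr(\mX\mQ\mX^T)\colon 0\preceq\mQ\preceq\mI,\ \tr(\mY\mQ\mY^T)\le\eps^2\big\}.
\end{align*}
A maximizer $\mQ$ has the first two properties. With $\mM=\mX^T\mX-\lambda\mY^T\mY=\mT-\mM_-$, we have
\[
V_\eps\le\tr(\mX\mQ\mX^T)+\lambda\big(\eps^2-\tr(\mY\mQ\mY^T)\big)
=V_\eps-\tr\big(\mT(\mI-\mQ)\big)-\tr(\mM_-\mQ).
\]
The product of two positive semidefinite matrices has nonnegative trace, and the product vanishes if its trace does. So $\mT(\mI-\mQ)=0$ and $\mQ\mM_-=0$. It remains to prove the fourth property, for which we may assume $\nu>0$.

Suppose that $\lambda>0$. The lower right $m\times m$ block of $\mM$ is $-\lambda\mSigma_z\preceq-\lambda\nu\mI$. By the Courant--Fischer theorem, $\mM$ has $m$ orthonormal eigenvectors with eigenvalues at most $-\lambda\nu$. Collect them in the columns of $\mE$. Then
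\[
\lambda(\mY\mE)^T(\mY\mE)\succeq-\mE^T\mM\mE\succeq\lambda\nu\mI .
\]
Since $\mY\mE$ is square, it follows that $(\mY\mE)(\mY\mE)^T\succeq\nu\mI$. The columns of $\mE$ lie in the range of $\mM_-$, so $\mQ\mE=0$ and thus $\mI-\mQ\succeq\mE\mE^T$. The fourth property follows.

Suppose that $\lambda=0$. Then $\mT=\mX^T\mX$, so $\mQ$ acts as the identity on the range of $\mX^T$. Hence $\mQ\succeq\mPi$, where $\mPi$ is the orthogonal projection onto that range. Replacing $\mQ$ by $\mPi$ preserves the first three properties. Since $\mI-\mPi\succeq\diag(0,\mI_m)$, we get $\mY(\mI-\mPi)\mY^T\succeq\mSigma_z\succeq\nu\mI$.

\subsection{Proof of Lemma~\ref{lem:coupling}}

We build $\vv$ as a random walk whose steps are tangent to the level sets of $\vv\mapsto\norm{\mL\vv}^2$, and collect the discarded normal components in $\vr$.

Fix $N\ge1$ and let $\vxi_1,\dots,\vxi_N$ be independent $\Normal(0,\mI_k/N)$ vectors. Start from $\vr_0=\vv_0=0$. For $j=1,\dots,N$, let $\mPi_j$ be the orthogonal projection onto the span of $\mL^T\mL\vv_{j-1}$, and set
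\[
\vr_j=\vr_{j-1}+\mPi_j\vxi_j,
\qquad
\vv_j=\vv_{j-1}+(\mI-\mPi_j)\vxi_j .
\]
The projection $\mPi_j$ has rank at most one and is determined by $\vxi_1,\dots,\vxi_{j-1}$.

\paragraph{Marginals.}
We have $\vr_N+\vv_N=\sum_j\vxi_j$ and $\vr_N-\vv_N=\sum_j(2\mPi_j-\mI)\vxi_j$. The matrix $2\mPi_j-\mI$ is orthogonal, so given the past, $(2\mPi_j-\mI)\vxi_j$ has law $\Normal(0,\mI/N)$. Both sums are therefore standard Gaussian.

\paragraph{The discarded part.}
The increments of $\vr_j$ are martingale differences, so
\[
\E\norm{\vr_N}^2=\frac1N\sum_{j=1}^N\E\tr\mPi_j\le1 .
\]

\paragraph{The constraint.}
By the choice of $\mPi_j$, we have $\vv_{j-1}^T\mL^T\mL(\mI-\mPi_j)=0$. The cross terms thus vanish at every step, and
\[
\norm{\mL\vv_N}^2=\sum_{j=1}^N Z_j,
\qquad
Z_j=\norm{\mL(\mI-\mPi_j)\vxi_j}^2 .
\]
Given the past, $Z_j$ is the squared norm of a centered Gaussian vector. Its conditional mean is $\bar Z_j=\norm{\mL(\mI-\mPi_j)}_F^2/N\le\norm{\mL}_F^2/N$, and its conditional variance is at most $2\bar Z_j^2$. The differences $Z_j-\bar Z_j$ are uncorrelated, so Chebyshev's inequality gives, for every $\delta>0$,
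\begin{equation}\label{eq:cheb}
\mathbb P\big(\norm{\mL\vv_N}^2>\norm{\mL}_F^2+\delta\big)
\le\mathbb P\Big(\sum_j(Z_j-\bar Z_j)>\delta\Big)
\le\frac{2\norm{\mL}_F^4}{N\delta^2}.
\end{equation}

\paragraph{Passing to the limit.}
The laws of $(\vr_N,\vv_N)$ are tight, because $\vr_N\pm\vv_N$ are standard Gaussian for every $N$. Let $(\vr,\vv)$ be a weak limit along a subsequence. Then $\vr\pm\vv$ are standard Gaussian, and $\E\norm{\vr}^2\le1$ by Fatou's lemma. The event in~\eqref{eq:cheb} corresponds to an open set, so by the portmanteau theorem it has probability zero in the limit. As $\delta>0$ was arbitrary, $\norm{\mL\vv}\le\norm{\mL}_F$ almost surely.

\section{Additional proofs for diagonal models}

\subsection{Proof of Corollary~\ref{cor:diag}}

Split $\reals^{n+m}$ into the planes spanned by $(\vu_i,0)$ and $(0,\vq_i)$ for $a_i>0$, the lines spanned by $(\vu_i,0)$ for $a_i=0$, and the orthogonal complement of all of these. Each of these subspaces is invariant under $\mX^T\mX$ and $\mY^T\mY$. Let $\mM=\mX^T\mX-\lambda\mY^T\mY$.

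On the complement, $\mX$ vanishes and $\mM\preceq0$. If $\vq$ is orthogonal to all $\vq_i$, then $\mY^T\vq$ lies in the complement, so $\mH_\eps\vq=0$. On a line, $\mM$ equals $s_i$, which is $\mu_i$ because $\Delta_i=b_i$ there.

Now consider one plane and drop the index. In the output coordinates $\vu$ and $\vq$, the maps $\mX$ and $\mY$ act as the rows $(\sqrt s,0)$ and $(a\sqrt s,\sqrt\nu)$, and $\mH_\eps\vq=h\vu$ for a scalar $h$. The $2\times2$ block of $\mM$ has trace $2(s-b)$ and determinant $-\lambda s\nu\le0$. Since $(s-b)^2+\lambda s\nu=\Delta^2$, its eigenvalues are
\[
\mu=s-b+\Delta\ge0
\qquad\text{and}\qquad
\mu'=s-b-\Delta\le0 .
\]
This holds for every $\lambda\ge0$ and gives the formula for the objective. To find $h$, we distinguish three cases.
\begin{itemize}
\item If $\lambda\nu>0$, then $\mu'<0$. An eigenvector $\vxi$ for $\mu'$ satisfies $\mT\vxi=0$, so $h\,\mY\vxi=\mX\vxi$ by~\eqref{eq:pointwise}. Also $\mY\vxi\ne0$, because $\vxi^T\mM\vxi<0$. Applying $\mX$ to $\mM\vxi=\mu'\vxi$ gives $(s-\mu')\mX\vxi=\lambda sa\,\mY\vxi$. Hence $h=\lambda sa/(b+\Delta)$.
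\item If $\nu=0<\lambda$, the block of $\mT+\lambda\mY^T\mY$ is $\diag(s\max\{1,\lambda a^2\},0)=\diag(b+\Delta,0)$, and~\eqref{eq:H} gives the same formula.
\item If $\lambda=0$, then $h=0$, which again agrees with the formula.
\end{itemize}
The two expressions for $h$ coincide because $b^2-\Delta^2=\lambda s^2a^2$. The claims for the subspace model follow from Theorem~\ref{thm:main} with $\norm{\mSigma_x}=\sigma_c^2/d$, $\nu=\sigma_z^2/m$, and $R_\eps(\widehat{\mH})\le V_\eps$.

\subsection{Proof of Corollary~\ref{cor:jitter}}

The jittering risk is minimized by the conditional mean of $\vx$ given $\vy+\vw$. These vectors are jointly Gaussian and the model decouples across $i$. The conditional mean is therefore the linear map
\[
\sum_{i\colon a_i>0}\frac{s_ia_i}{s_ia_i^2+\nu+\mu_i/\lambda}\,\vu_i\vq_i^T .
\]
Since $\lambda(s_ia_i^2+\nu)+\mu_i=(2b_i-s_i)+(s_i-b_i+\Delta_i)=b_i+\Delta_i$, its coefficients equal $h_i$.

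\subsection{Proof of Theorem~\ref{thm:iso}}

Write $V=V_\eps$, $\eta=d\nu$, and $\omega=d\sigma_w^2$. Evaluating the objective in~\eqref{eq:V} at zero shows $V\le1$. As in the previous proof,
\[
\mH_J=\sum_{i\colon a_i>0}\frac{a_i}{a_i^2+\eta+\omega}\,\vu_i\vq_i^T,
\qquad\text{so}\qquad
\norm{\mH_J}^2\le\frac1{4\omega}.
\]
Every linear estimator satisfies
\begin{equation}\label{eq:crude}
\max\{R_0(\mH),\,\eps^2\norm{\mH}^2\}\le R_\eps(\mH)\le2R_0(\mH)+2\eps^2\norm{\mH}^2 .
\end{equation}
The lower bounds come from $\ve=0$ and from a suitably signed top singular vector of length $\eps$. The upper bound follows from the triangle inequality.

\paragraph{Upper bound.}
If $\lambda=0$, then $V=1$, and letting $\omega\to\infty$ gives $R_\eps^{\rm iso}\le1=V^{2/3}$. Assume now that $\lambda>0$. The conditional mean of $\vx$ given $\vy$ has coefficients $a_i/(a_i^2+\eta)$, and its standard risk is at most $R_\eps^\ast\le V$. By the orthogonality principle,
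\[
R_0(\mH_J)\le V+\frac1d\sum_{i\colon a_i>0}(a_i^2+\eta)\Big(\frac{a_i}{a_i^2+\eta}-\frac{a_i}{a_i^2+\eta+\omega}\Big)^2
\le V+\frac1d\sum_{i=1}^d\frac{\omega^2}{(a_i^2+\omega)^2}.
\]
The largest eigenvalue of a block of $\mM$ is at least its first diagonal entry, so $\mu_i\ge(1-\lambda a_i^2)/d$. Since the $\mu_i$ are nonnegative and sum to at most $V$, at most $2dV$ indices have $a_i^2\le1/(2\lambda)$. Each of these contributes at most $1$ to the last sum, and every other index contributes at most $4\lambda^2\omega^2$. By~\eqref{eq:crude},
\[
R_\eps(\mH_J)\le6V+8\lambda^2\omega^2+\frac{\eps^2}{2\omega}.
\]
Choose $\omega=V^{1/3}/(4\lambda)$ and use $\lambda\eps^2\le V\le1$. The right-hand side is then at most $8.5\,V^{2/3}$. The claim follows from $V\le7R_\eps^\ast$ and $8.5\cdot7^{2/3}<32$.

\paragraph{Lower bound.}
Let $n=m=d$, $\sigma_z=0$, and $\mA=\diag(1,\dots,1,a)$ with $a=\eps^{1/3}$. Evaluating the objective in~\eqref{eq:V} at one gives $R_\eps^\ast\le\eps^2+1/d\le2\eps^2$.

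If $\omega\le a^2$, then $\norm{\mH_J}\ge1/(2a)$, and~\eqref{eq:crude} gives $R_\eps(\mH_J)\ge\eps^{4/3}/4$. If $\omega>a^2$, then, since $d\ge4$ and $a\le1$,
\[
R_\eps(\mH_J)\ge R_0(\mH_J)\ge\frac{d-1}{d}\Big(\frac{\omega}{1+\omega}\Big)^2\ge\frac34\cdot\frac{a^4}{4}\ge\frac{\eps^{4/3}}{6}.
\]
The last inequality of the theorem follows from $6\cdot2^{2/3}<10$.

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

Regressing $\mU^T\vx$ on $\mU^T\vy$, we can write
\begin{equation}\label{eq:planar}
\mU^T\vy=\ell\,\vp_1,
\qquad
\vx=\mU(\vp_1\cos\phi+\vp_2\sin\phi),
\end{equation}
where $\vp_1,\vp_2\sim\Normal(0,\mI_d/d)$ and $(\mI-\mU\mU^T)\vy$ are independent. In probability, $\norm{\vp_1}$ and $\norm{\vp_2}$ tend to $1$ and $\vp_1^T\vp_2$ tends to $0$. By convexity of the arcsine on $[0,1]$, we have $\theta\le\arcsin(\eps/\ell)<\pi/2-\phi$.

\paragraph{Necessity.}
Projecting the output of $f_d$ onto the ball of radius $2$ does not increase the error when $\norm{\vx}\le2$. It therefore increases both risks by at most $\E[(2+\norm{\vx})^2\mathbf 1_{\{\norm{\vx}>2\}}]=o(1)$, and we may assume $\norm{f_d}\le2$.

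Let $\beta_d=\E\langle f_d(\vy),\mU\vp_1\rangle$. By the Cauchy--Schwarz inequality, $\beta_d^2\le\E\norm{f_d(\vy)}^2\le4$. Since $\vp_2$ is independent of $\vy$,
\[
R_0(f_d)=1-2\beta_d\cos\phi+\E\norm{f_d(\vy)}^2\ge D(\beta_d,\phi).
\]
Fix $\psi\in(0,\theta)$ and define
\[
\tilde\vp_1=\vp_1\cos\psi-\vp_2\sin\psi,\qquad
\tilde\vp_2=\vp_1\sin\psi+\vp_2\cos\psi,\qquad
\tilde\vy=\vy+\ell\,\mU(\tilde\vp_1-\vp_1).
\]
The triple $(\tilde\vy,\tilde\vp_1,\tilde\vp_2)$ has the law of $(\vy,\vp_1,\vp_2)$, and $\vx=\mU(\tilde\vp_1\cos(\phi+\psi)+\tilde\vp_2\sin(\phi+\psi))$. Moreover, $\norm{\tilde\vy-\vy}\to2\ell\sin(\psi/2)<\eps$ in probability. As $f_d$ is bounded and $\norm{\vx}^2$ is uniformly integrable,
\[
R_\eps(f_d)\ge\E\norm{f_d(\tilde\vy)-\vx}^2-o(1)\ge D(\beta_d,\phi+\psi)-o(1).
\]
Pass to a subsequence along which $\beta_d\to\beta$, and then let $\psi\uparrow\theta$. This gives $\rho_0\ge D(\beta,\phi)$ and $\rho_1\ge D(\beta,\phi+\theta)$. Both cosines lie in $[0,1]$, so replacing $\beta$ by the nearest point of $[0,1]$ preserves these inequalities. Finally, $\rho_1\ge V_\eps$ by Theorem~\ref{thm:main}.

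\paragraph{Sufficiency.}
Let $\mathcal S=\{\vy'\colon|\,\norm{\mU^T\vy'}-\ell\,|\le d^{-1/4}\}$ and define
\[
f_d(\vy')=\begin{cases}(\beta/\ell)\,\mU\mU^T\vy' & \text{if }\vy'\in\mathcal S,\\ \mH_\eps\vy' & \text{otherwise.}\end{cases}
\]
By Corollaries~\ref{cor:diag} and~\ref{cor:jitter}, $\mH_\eps=h\mU\mU^T$ with $h\in[0,1]$. The worst-case loss of $f_d$ is thus at most $(\norm{\mU^T\vy}+\eps+\norm{\vx})^2$, which is uniformly integrable in $d$. It therefore suffices to bound the losses in probability.

Since $\norm{\mU^T\vy}-\ell$ is of order $d^{-1/2}$ in probability, $\vy\in\mathcal S$ with probability tending to one. By~\eqref{eq:planar}, the standard loss tends to $D(\beta,\phi)$.

Now let $\norm{\vy'-\vy}\le\eps$. If $\vy'\notin\mathcal S$, then by~\eqref{eq:pointwise} the loss is at most $\vg^T\mT\vg+\lambda\eps^2$. This variable has mean $V_\eps$ and variance $2\tr(\mT^2)\le2\norm{\mSigma_x}\tr\mT\le2/d$, so it tends to $V_\eps$.

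If $\vy'\in\mathcal S$, the vectors $\mU^T\vy'$ and $\mU^T\vy$ have norms $\ell+o(1)$ and distance at most $\eps$, so their angle is at most $\theta+o(1)$. The angle between $\mU^T\vy$ and $\mU^T\vx$ tends to $\phi$, and $\norm{\vx}\to1$. By the triangle inequality for angles, the loss is at most $D(\beta,\phi+\theta)+o(1)$. Here the $o(1)$ terms tend to zero in probability, uniformly in $\vy'$. Combining the two cases gives $\limsup_dR_\eps(f_d)\le\max\{V_\eps,D(\beta,\phi+\theta)\}$.

\end{document}
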